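\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,tikz}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\doo}{\mathrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Surrogate Outcomes and Randomized Designs:\\
Polylogarithmically Many Experiments Approximate\\
a Causal Effect under Bounded Total Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect can be assembled from surrogate outcome experiments, each of which supplies the interventional distribution of one variable given its past. Exact identification may require an experiment for each of $n$ variables. We show that under a bound on the total confounding, almost all of them can be omitted if the rest are selected at random and a small error is allowed. Assume finite state spaces, a known positive observational distribution, experiments that return exact distributions, and a marginal sensitivity model with parameter $\Gamma$ for the whole treatment regime. Then in every semi-Markovian graph, an adaptive randomized design attains root mean square error $\eps$ with at most $(\log(4n/\eps))^{C(\Gamma)\log(1/\eps)}$ experiments. On some graphs every deterministic design needs $(1-20\eps)n$ experiments, already for $\Gamma=2$. The dependence on $n$ cannot be removed entirely. It disappears if each variable has its own sensitivity parameter and the squares of these parameters have a bounded sum.

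\medskip\noindent
\emph{Keywords:} Causality, Experiment, Identifiability, Randomization, Sensitivity analysis, Transportability.
\end{abstract}

\section{Introduction}\label{sect:intro}

When unobserved confounders prevent the identification of a causal effect from observational data \cite{pearl,shpitser}, the missing information can come from experiments other than the one of interest. Complete criteria are known when the experiments record all variables \cite{zid,gid,kivva22}, including experiments in other populations \cite{mz}. Tikka and Karvanen \cite{tk} introduced \emph{surrogate outcome identifiability}, where an experiment supplies only the distribution of some outcomes given their ancestors. They obtained a sufficient condition by treating each experiment as a source domain of a transportability problem. Later work allows more general inputs \cite{leebar,leeshp,dosearch} and shows that do-calculus is incomplete for such inputs \cite{kivva26}.

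The appeal of surrogate outcomes is that small experiments can stand in for a large one. Their weakness is that very many may be needed. Consider a treatment that is given over $n$ periods, as in Fig.~\ref{fig:intro}. In period $t$ the treatment $X_t$ is confounded with the short-term outcome $V_t$, and we want the effect of sustained treatment on a function of the outcomes. A short experiment that randomizes $X_t$ and records $V_t$ with its past supplies one factor of the interventional distribution. The $n$ short experiments together identify the effect, but no $n-1$ of them do.

\begin{figure}[H]
\centering
\begin{tikzpicture}[>=latex,semithick]
\foreach \i/\p in {1/0,2/2.4,3/4.8}{
  \node (X\i) at (\p,1.4) {$X_\i$};
  \node (V\i) at (\p,0) {$V_\i$};
  \draw[->] (X\i)--(V\i);
  \draw[<->,dashed] (X\i) to[bend right=45] (V\i);}
\draw[->] (V1)--(V2);
\draw[->] (V2)--(V3);
\draw[->] (V1) to[bend right=25] (V3);
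\end{tikzpicture}
\caption{The graph $G_n$ for $n=3$. It has the edges $X_t\to V_t$, $X_t\leftrightarrow V_t$ and $V_s\to V_t$ for $s<t$.}
\label{fig:intro}
\end{figure}

A natural response is to bound the confounding and accept a small error. The marginal sensitivity model \cite{tan,bonvini} lets the true probability of receiving the treatment differ from its nominal value by a factor of at most $\Gamma$. This alone hardly helps. We will see that for $\Gamma=2$, any deterministic rule for choosing experiments may need $(1-20\eps)n$ of them to guarantee error $\eps$, even if it adapts to earlier results.

Earlier work on choosing experiments seeks a collection that identifies effects exactly at minimum cost \cite{akbari,kandasamy} or tightens their bounds within a budget \cite{maringgele}. Weak confounding has been used to narrow bounds from observational data \cite{jiang}, and additivity to recover joint effects from experiments on each treatment \cite{kekic}. These guarantees concern all models that agree with the collected data. We fix the model first and then draw the experiments at random, as one draws the units of a survey \cite{ht}. For a sum of unknown terms, the advantage of random sampling is classical \cite{novak}. A causal effect, however, is a polynomial of degree $n$ in the unknown factors, and the importance of one factor depends on the others.

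In this paper we show that, under the marginal sensitivity model and for fixed $\Gamma$ and $\eps$, a number of surrogate outcome experiments that is polylogarithmic in $n$ suffices. The bound does not depend on the graph or on the sizes of the finite state spaces. In Fig.~\ref{fig:intro}, the joint effect of $n$ treatments is thus approximated although only polylogarithmically many of them are ever manipulated. For sensitivity models that constrain each variable separately, we give designs whose size is independent of $n$. We prove lower bounds for all of these models. As is usual in identification theory, the observational distribution and the result of each experiment are taken to be known exactly.

\section{Notation and definitions}\label{sect:defi}

We use probabilistic causal models, semi-Markovian graphs and c-components as in \cite{pearl,tk}. The observed variables have finite state spaces and $P(v)>0$. Fix a graph $G$, a topological ordering and an intervention $\doo(x)$. Let $V_1,\ldots,V_n$ be the variables outside $X$, listed in this order. Write $v_{<t}=(v_1,\ldots,v_{t-1})$, and let $X_{(t)}$ be the set of treatments that precede $V_t$. Define the kernels
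\[
\mu_t(v_t\cond v_{<t})=P(v_t\cond x_{(t)},v_{<t}),\qquad
\nu_t(v_t\cond v_{<t})=P(v_t\cond \doo(x),v_{<t}),
\]
and the distributions $\mu=\prod_t\mu_t$ and $\nu=\prod_t\nu_t$. The distribution $\mu$ is computable from $P(v)$, and it is what one would report in the absence of confounding. The true interventional distribution is $\nu$. It is positive, because $\nu(v_1,\ldots,v_n)\ge P(x,v_1,\ldots,v_n)$. Our target is
\[
\theta=\sum_{v_1,\ldots,v_n}f(v_1,\ldots,v_n)\prod_{t=1}^n\nu_t(v_t\cond v_{<t})
\]
for a given function $f$ with values in $[0,1]$. The indicator of $Y=y$ gives $\theta=P(y\cond\doo(x))$.

Let $Z_t$ be the set of treatments in the c-component of $V_t$ in the subgraph induced by $V_t$ and its predecessors. Deleting $Z_t$ from this subgraph leaves $V_t$ with the same c-component as deleting $X_{(t)}$. The c-component factorization \cite{tian} therefore gives
\[
\nu_t(v_t\cond v_{<t})=P(v_t\cond\doo(z_t),\,x_{(t)}\setminus z_t,\,v_{<t}).
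\]
When every predecessor of $V_t$ is an ancestor, this is the distribution that the intervention--outcome pair $(Z_t,\{V_t\})$ provides in \cite{tk}. One can always arrange this by adding directed edges to $G$. In $G_n$ we have $Z_t=\{X_t\}$.

\begin{definition}[Design]\label{def:design}
\emph{Experiment $t$} returns the kernel $\nu_t$. A \emph{design} for a class of models knows the class, $G$, $P(v)$, $x$ and $f$. It selects experiments one at a time, using their results and its own random numbers, and returns an estimate $\hat\theta$. Write $\EE$ for expectation over these random numbers. The design has \emph{error $\eps$} if $\EE(\hat\theta-\theta)^2\le\eps^2$ for every model in the class that is compatible with $G$ and $P(v)$. Its \emph{cost} is the largest expected number of experiments over these models. A design is \emph{deterministic} if it uses no random numbers.
\end{definition}

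Let $\F_t$ be the $\sigma$-field generated by $V_1,\ldots,V_t$, and let $E$ denote expectation under $\mu$. We measure confounding by
\[
r_t=\frac{\nu_t}{\mu_t},\qquad \ell_t=r_t-1,\qquad
d_t=\big(\max\{r_t,1/r_t\}-1\big)^2,\qquad w_t=r_1\cdots r_t.
\]
These functions are $\F_t$-measurable, and
\begin{equation}\label{eq:basic}
E[\ell_t\cond\F_{t-1}]=0,\qquad \sqrt{d_t}=\frac{|\ell_t|}{\min\{1,r_t\}},\qquad \theta=E[fw_n].
\end{equation}
For $a\in[0,1]$, let $E_a$ denote expectation under the distribution with kernels $(1-a)\mu_t+a\nu_t=(1+a\ell_t)\mu_t$. In particular $E_0=E$.

\begin{definition}[Sensitivity models]\label{def:classes}
Let $\Gamma\ge1$, $B\ge1$ and $\gamma=(\gamma_1,\ldots,\gamma_n)\in[0,\infty)^n$. A causal model belongs to
\begin{itemize}
\item $\mathcal M(\Gamma)$ if $1/\Gamma\le w_n\le\Gamma$;
\item $\mathcal A(\gamma)$ if $d_t\le\gamma_t^2$ for every $t$;
\item $\mathcal B(B)$ if $\sum_t\max d_t\le B$;
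\item $\mathcal C(B)$ if $E_a\big[\sum_{s=t}^n d_s\cond\F_t\big]\le B$ for every $a\in[0,1]$ and $t=1,\ldots,n$.
\end{itemize}
The inequalities and the maximum range over all values of the variables.
\end{definition}

The class $\mathcal M(\Gamma)$ is the marginal sensitivity model for the regime $x$, stated for ratios of probabilities. To see this, let $V^x$ be the vector of potential outcomes of $V_1,\ldots,V_n$ under $\doo(x)$. By consistency,
\[
w_n(v_1,\ldots,v_n)=\frac{\prod_i P(x_i\cond\text{values of the predecessors of }X_i)}{P\big(X=x\cond V^x=(v_1,\ldots,v_n)\big)}.
\]
This is the nominal probability of following the regime divided by the true one. For one treatment, the odds ratio bound of Tan \cite{tan}, imposed given $V^x$, implies our bound.

In $\mathcal A(\gamma)$ the analyst gives each variable its own bound, $1/(1+\gamma_t)\le r_t\le1+\gamma_t$. In $\mathcal B(B)$ only a bound on $\sum_t\gamma_t^2$ is known. In $\mathcal C(B)$ the location of the confounding may also depend on the history. For example, $\mathcal C(B)$ contains every model with $\sum_td_t\le B$ along each trajectory. If $\sum_t\gamma_t^2\le B$, then $\mathcal A(\gamma)\subseteq\mathcal B(B)\subseteq\mathcal C(B)$. Lemma~\ref{lem:msm} will show that $\mathcal M(\Gamma)\subseteq\mathcal C(2\Gamma^4)$.

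\section{Approximating causal effects using randomized designs}\label{sect:main}

For a function $g$ of $V_1,\ldots,V_n$, put
\[
\Delta_tg=E[\ell_tg\cond\F_{t-1}].
\]
This is the change in the conditional mean of $g$ when $\mu_t$ alone is replaced by $\nu_t$. It can be computed from $P(v)$ and experiment $t$. Consider the polynomial
\begin{equation}\label{eq:F}
F(\lambda)=E\Big[f\prod_{t=1}^n(1+\lambda\ell_t)\Big]=\sum_{k\ge0}F_k\lambda^k,
\qquad
F_k=\sum_{t_1<\cdots<t_k}E[\Delta_{t_1}\cdots\Delta_{t_k}f].
\end{equation}
The value $F(0)$ is the observational estimate, and $F(1)=\theta$. Each term of $F_k$ requires $k$ experiments. Our design estimates the first few coefficients by sampling such terms, and then extrapolates to $\lambda=1$.

A variable is sampled according to how much it changes the observational prediction of the current function. For a positive function $h$, let $h_t=E[h\cond\F_t]$ and
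\[
e_t(h)=E\left[\frac{(h_t-h_{t-1})^2}{\max\{h_t,h_{t-1}\}}\right].
\]
For a real function $g$ with positive and negative parts $g^+$ and $g^-$, define
\begin{equation}\label{eq:pi}
e_t=e_t(1+g^+)+e_t(1+g^-),\qquad
\pi_t(g)=\frac{e_t}{2\sum_se_s}+\frac1{2n}.
\end{equation}
If all $e_t$ vanish, let $\pi_t(g)=1/n$. The probability vector $\pi(g)$ depends only on $g$ and $P(v)$.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\Require $\mu$, $f$, a depth $m$, coefficients $c_0,\ldots,c_m$ and a number of runs $R$.
\Ensure an estimate of $\theta$.
\For{$i=1,\ldots,R$}
  \State let $g_0=f$
  \For{$k=0,\ldots,m-1$}
    \State draw $t$ from $\pi(g_k)$ and perform experiment $t$
    \State let $g_{k+1}=\Delta_tg_k/\pi_t(g_k)$
  \EndFor
  \State let $\hat\theta_i=\sum_{k=0}^mc_kE[g_k]$
\EndFor
\State \Return $(\hat\theta_1+\cdots+\hat\theta_R)/R$
\end{algorithmic}
\caption{A randomized design of surrogate outcome experiments.}
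\label{alg:main}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every $B\ge1$ there is a constant $C(B)$ with the following property. Let $G$ be any semi-Markovian graph, $P(v)$ any positive distribution on finite state spaces, $f$ any function with values in $[0,1]$, and $0<\eps\le1/2$. With parameters that depend only on $B$, $\eps$ and $n$, Algorithm~\ref{alg:main} has error $\eps$ on $\mathcal C(B)$ and performs at most
\[
\big(\log(4n/\eps)\big)^{C(B)\log(1/\eps)}
\]
experiments. They can be arranged in at most $C(B)\log(1/\eps)$ parallel rounds. The same holds on $\mathcal M(\Gamma)$ with $B=2\Gamma^4$.
\end{theorem}

The proof uses only the two distributions $\mu$ and $\nu$. The theorem therefore also applies to transportability, with a transportability node allowed at every variable.

\begin{corollary}\label{cor:transport}
Let $P$ and $P^*$ be positive distributions of $n$ finite variables in a source and a target domain, with $1/\Gamma\le P^*/P\le\Gamma$. Suppose that $P$ is known and that a study in the target domain returns one conditional distribution $P^*(v_t\cond v_{<t})$ of our choice. Then the probability of any given event under $P^*$ can be estimated with root mean square error $\eps\le1/2$ from at most $(\log(4n/\eps))^{C(2\Gamma^4)\log(1/\eps)}$ adaptively and randomly chosen studies.
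\end{corollary}

When the sensitivity bounds do not depend on the history, $n$ drops out.

\begin{theorem}\label{thm:free}
Let $G$, $P(v)$, $f$ and $\eps$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] On $\mathcal A(\gamma)$ there is a design with error $\eps$ and cost at most $\sum_t\gamma_t^2/(4\eps^2)$. It draws all of its experiments in advance, without reference to $f$ or $P(v)$.
\item[(b)] On $\mathcal B(B)$ there is a design with error $\eps$ and cost at most $4Be^{3B}/\eps^2$.
\end{enumerate}
Both estimates are unbiased.
\end{theorem}

We return to the example of Section~\ref{sect:intro}. It shows that randomization is essential, and that the three kinds of growth above (linear in $B$, exponential in $B$, and unbounded in $n$) all occur.

\begin{theorem}\label{thm:lower}
Let $G=G_n$, let $P(v)$ be uniform on $\{-1,1\}^{2n}$, and let $x=(1,\ldots,1)$. Let $B\ge1$ and $\gamma_t^2=B/n$ for all $t$.
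\begin{enumerate}
\item[(a)] For $n\ge4$ there is an $f$ for which every deterministic design with error $\eps$, on $\mathcal M(2)$ or on $\mathcal A(\gamma)$, has cost at least $(1-20\eps)n$.
\end{enumerate}
There is also an absolute constant $c>0$ with the following property. Let $0<\eps\le1/200$ and let $n$ be sufficiently large in terms of $B$ and $\eps$. In each case below there is an $f$ for which every design with error $\eps$ has cost at least
\begin{enumerate}
\item[(b)] $cB/\eps^2$ on $\mathcal A(\gamma)$;
\item[(c)] $ce^{B/32}$ on $\mathcal B(B)$, if $B\ge100$;
\item[(d)] $c(\log n)^{1/4}$ on $\mathcal C(2)$;
\item[(e)] $c\log\log n$ on $\mathcal M(4)$.
\end{enumerate}
\end{theorem}

For fixed $B\ge2$ and $\eps\le1/200$, the optimal worst-case cost on $\mathcal C(B)$ is therefore $(\log n)^{\Theta(1)}$ with randomization and $\Theta(n)$ without it. We prove Theorems~\ref{thm:main} and \ref{thm:free} in the next section and Theorem~\ref{thm:lower} in Appendix A.

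\section{Correctness of the randomized designs}\label{sect:proofs}

We use several established ideas. Sampling the terms of an operator series along a random chain goes back to Ulam and von Neumann \cite{forsythe}. Extrapolating from a few Taylor coefficients is central to Barvinok's interpolation method \cite{barvinok}. The condition that defines $\mathcal C(B)$ is one of bounded mean oscillation, and Lemmas~\ref{lem:embed} and \ref{lem:analytic} use standard arguments for such martingales \cite{garsia,kazamaki}. The step specific to our problem is Lemma~\ref{lem:sample}, which controls the variance although the design does not know where the confounding lies.

First, we place the marginal sensitivity model inside $\mathcal C(B)$.

\begin{lemma}\label{lem:msm}
$\mathcal M(\Gamma)\subseteq\mathcal C(2\Gamma^4)$.
\end{lemma}
\begin{proof}
Since $w_s=E[w_n\cond\F_s]$, every $w_s$ lies in $[1/\Gamma,\Gamma]$. Hence
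\[
d_s=\frac{(w_s-w_{s-1})^2}{\min\{w_s,w_{s-1}\}^2}\le\Gamma^2(w_s-w_{s-1})^2\le\Gamma^4.
\]
Also $E_a[w_s-w_{s-1}\cond\F_{s-1}]=a\,w_{s-1}E[\ell_s^2\cond\F_{s-1}]\ge0$. The identity
$(w_s-w_{s-1})^2=w_s^2-w_{s-1}^2-2w_{s-1}(w_s-w_{s-1})$ now gives
\[
E_a\Big[\sum_{s>t}(w_s-w_{s-1})^2\,\Big\vert\,\F_t\Big]\le E_a[w_n^2\cond\F_t]\le\Gamma^2.
\]
The terms with $s>t$ thus contribute at most $\Gamma^4$, and so does $d_t$.
\end{proof}

In the next four lemmas the model belongs to $\mathcal C(B)$. For a process $(h_t)_{t=0}^n$ we write $h_t^*=\max_{s\le t}h_s$.

\begin{lemma}\label{lem:embed}
If $(h_t)$ is nonnegative and adapted, then $E_a[\sum_{t=1}^nd_th_t^*]\le B\,E_a[h_n^*]$ for every $a\in[0,1]$.
\end{lemma}
\begin{proof}
Put $h^*_{-1}=0$ and $d_0=0$. Then $\sum_td_th_t^*=\sum_{s=0}^n(h_s^*-h_{s-1}^*)\sum_{t\ge s}d_t$. The increment $h_s^*-h_{s-1}^*$ is nonnegative and $\F_s$-measurable. Condition the $s$th term on $\F_s$ and apply the definition of $\mathcal C(B)$, whose case $t=1$ also covers $s=0$.
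\end{proof}

\begin{lemma}\label{lem:analytic}
We have $|F(\lambda)|\le2$ for every complex $\lambda$ within distance $1/(4\sqrt B)$ of $[0,1]$.
\end{lemma}
\begin{proof}
Fix $a\in[0,1]$ and put $\ell_t'=\ell_t/(1+a\ell_t)$. By \eqref{eq:basic}, $(\ell_t')^2\le d_t$ and $E_a[\ell_t'\cond\F_{t-1}]=0$. Define $I_t^{(0)}=1$ and $I_t^{(k)}=\sum_{s=1}^tI_{s-1}^{(k-1)}\ell_s'$. These processes are martingales under $E_a$. Since $1+(a+z)\ell_t=(1+a\ell_t)(1+z\ell_t')$,
\[
F(a+z)=E_a\Big[f\prod_t(1+z\ell_t')\Big]=\sum_{k\ge0}z^kE_a[fI_n^{(k)}].
\]
Orthogonality of martingale increments, Lemma~\ref{lem:embed} and Doob's $L^2$ inequality give
\[
E_a\big[(I_n^{(k)})^2\big]\le E_a\Big[\sum_sd_s(I_{s-1}^{(k-1)})^2\Big]
\le B\,E_a\big[\max_s(I_s^{(k-1)})^2\big]\le4B\,E_a\big[(I_n^{(k-1)})^2\big].
\]
Thus $|E_a[fI_n^{(k)}]|\le(2\sqrt B)^k$. For $|z|\le1/(4\sqrt B)$ the series is bounded by $\sum_k2^{-k}=2$.
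\end{proof}

\begin{lemma}\label{lem:extra}
There is a number $\rho\in(0,1)$ that depends only on $B$, and for each $m$ there are real numbers $c_0,\ldots,c_m$ that depend only on $B$ and $m$, such that
\[
|c_k|\le\frac{2^k}{1-\rho},\qquad
\Big|\theta-\sum_{k=0}^mc_kF_k\Big|\le\frac{2\rho^{m+1}}{1-\rho}.
\]
\end{lemma}
\begin{proof}
The open $1/(4\sqrt B)$-neighborhood of $[0,1]$ is bounded and convex. By the Riemann mapping theorem it is the image of the unit disc under a conformal map $\varphi$ with $\varphi(0)=0$. After a rotation of the disc, $\varphi(\rho)=1$ for some $\rho\in(0,1)$.

Write $\varphi(z)^k=\sum_{j\ge k}p_{kj}z^j$ and $F(\varphi(z))=\sum_jb_jz^j$, so that $b_j=\sum_{k\le j}p_{kj}F_k$. We have $|\varphi|\le2$, and $|F\circ\varphi|\le2$ by Lemma~\ref{lem:analytic}. Cauchy's estimates give $|p_{kj}|\le2^k$ and $|b_j|\le2$. Truncate the series $\theta=\sum_jb_j\rho^j$ after $j=m$ and take real parts. The claim follows with $c_k=\operatorname{Re}\sum_{j=k}^mp_{kj}\rho^j$.
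\end{proof}

Dividing by $\pi_t(g)$ can enlarge the maximum of a function by a factor of order $n$. The next lemma shows that the mean absolute value grows far more slowly, because the maximum enters only through its logarithm.

\begin{lemma}\label{lem:sample}
Let $|g|\le L$, and put $A=1+E|g|$ and $\Lambda=1+\log(1+L)$. Then
\[
\sum_{t=1}^n\frac{(E|\Delta_tg|)^2}{\pi_t(g)}\le16B\Lambda^2A^2.
\]
\end{lemma}
\begin{proof}
Let $h$ be $1+g^+$ or $1+g^-$, and let $h_t=E[h\cond\F_t]$. Then $1\le h_t\le1+L$ and $Eh\le A$. By \eqref{eq:basic}, $\Delta_th=E[\ell_t(h_t-h_{t-1})\cond\F_{t-1}]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(E|\Delta_th|)^2\le e_t(h)\,E\big[\ell_t^2\max\{h_t,h_{t-1}\}\big]\le e_t(h)\,b_t(h),
\qquad b_t(h):=E[d_th_t^*].
\end{equation}
We bound the sums of the two factors separately.

The function $\psi(u)=u\log u$ has $\psi''(u)=1/u$, so
\[
\psi(h_t)-\psi(h_{t-1})-\psi'(h_{t-1})(h_t-h_{t-1})\ge\frac{(h_t-h_{t-1})^2}{2\max\{h_t,h_{t-1}\}}.
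\]
The linear term has mean zero, and $\psi(h_0)\ge0$. Taking expectations and summing, we obtain $\sum_te_t(h)\le2E\psi(h)\le2A\Lambda$.

Doob's maximal inequality gives $\mu(h_n^*\ge u)\le A/u$. Hence $Eh_n^*\le1+\int_1^{1+L}(A/u)\,du\le A\Lambda$. Lemma~\ref{lem:embed} with $a=0$ then yields $\sum_tb_t(h)\le BA\Lambda$.

Let $b_t=b_t(1+g^+)+b_t(1+g^-)$. Since $g=(1+g^+)-(1+g^-)$, inequality \eqref{eq:cs} and Cauchy--Schwarz imply $(E|\Delta_tg|)^2\le e_tb_t$. By \eqref{eq:pi}, $e_t/\pi_t(g)\le2\sum_se_s\le8A\Lambda$. Multiplying by $\sum_tb_t\le2BA\Lambda$ completes the proof.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho$ from Lemma~\ref{lem:extra}. Let $m$ be the least positive integer with $2\rho^{m+1}/(1-\rho)\le\eps/2$, and take the corresponding $c_0,\ldots,c_m$. Then $m\le C_1\log(1/\eps)$, where $C_1$ depends only on $B$.

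Consider one run. We have $\EE[g_{k+1}\cond g_k]=\sum_t\Delta_tg_k$, so $\EE g_k=(\sum_t\Delta_t)^kf$. The function $\Delta_tg$ is $\F_{t-1}$-measurable, and therefore $\Delta_s\Delta_t=0$ for $s\ge t$. Comparison with \eqref{eq:F} gives $\EE E[g_k]=F_k$. By Lemma~\ref{lem:extra}, the bias of $\hat\theta_i$ is at most $\eps/2$.

Next, $E[|\ell_t|\cond\F_{t-1}]\le2$ and $\pi_t\ge1/(2n)$, so $|g_k|\le(4n)^k$. Lemma~\ref{lem:sample} thus applies at every step with $L=(4n)^m$ and $\Lambda\le3m\log(4n)$. For $A_k=1+E|g_k|$ it gives
\[
\EE[A_{k+1}^2\cond g_k]\le2+2\sum_t\frac{(E|\Delta_tg_k|)^2}{\pi_t(g_k)}\le34B\Lambda^2A_k^2.
\]
As $A_0\le2$, it follows that $(\EE A_k^2)^{1/2}\le2(6\sqrt B\Lambda)^k$. By the triangle inequality,
\[
(\EE\hat\theta_i^2)^{1/2}\le\sum_{k=0}^m\frac{2(12\sqrt B\Lambda)^k}{1-\rho}
\le\frac{4\big(36\sqrt B\,m\log(4n)\big)^m}{1-\rho}=:S.
\]
Take $R=\lceil2S^2/\eps^2\rceil$. The runs are independent, so the mean square error of their average is at most $\eps^2/4+\eps^2/2<\eps^2$.

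The algorithm performs at most $mR$ experiments, in $m$ rounds if the runs proceed in parallel. Let $J=\log(4n/\eps)>2$. We have $m\le C_1J$, $\log(4n)\le J$ and $1/\eps\le J^{2\log(1/\eps)}$, and every constant is bounded by a constant power of $J$. Hence $mR\le J^{C(B)\log(1/\eps)}$. The claim about $\mathcal M(\Gamma)$ follows from Lemma~\ref{lem:msm}.
\end{proof}

Corollary~\ref{cor:transport} is the case $\mu=P$, $\nu=P^*$. The two designs of Theorem~\ref{thm:free} need no extrapolation. They replace each factor $\nu_t$ by its Horvitz--Thompson estimate \cite{ht}, which may be a signed kernel.

\begin{proof}[Proof of Theorem~\ref{thm:free}(a)]
Indices with $\gamma_t=0$ have $r_t=1$ and are omitted below. Define the multilinear polynomial
\[
H(z)=E\Big[f\prod_t(r_t+z_t\ell_t/\gamma_t)\Big]=\sum_{T}\alpha_T\prod_{t\in T}z_t,
\]
whose constant term is $\alpha_\emptyset=\theta$. By \eqref{eq:basic}, $|\ell_t|\le\gamma_tr_t$. Thus $(r_t+z_t\ell_t/\gamma_t)\mu_t$ is a probability kernel whenever $|z_t|\le1$, and $H$ takes values in $[0,1]$ on this cube. The variance of $H$ at a uniformly random vertex of the cube is $\sum_{T\ne\emptyset}\alpha_T^2$, so this sum is at most $1/4$.

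Perform experiment $t$ with probability $p_t=\min\{1,\gamma_t^2/(4\eps^2)\}$, independently over $t$. Let $\xi_t$ be the indicator of this event, and return
\[
\hat\theta=E\Big[f\prod_t(1+\xi_t\ell_t/p_t)\Big]=H(z),\qquad z_t=\gamma_t(\xi_t/p_t-1).
\]
This expression involves only the experiments that were performed. The $z_t$ are independent, with mean zero and variance $\gamma_t^2(1/p_t-1)\le4\eps^2\le1$. Hence $\EE\hat\theta=\theta$ and
$\EE(\hat\theta-\theta)^2\le\sum_{T\ne\emptyset}\alpha_T^2(4\eps^2)^{|T|}\le\eps^2$.
The cost is $\sum_tp_t\le\sum_t\gamma_t^2/(4\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}(b)]
Let $\|\cdot\|$ be the norm of $L^2(\mu)$ and let $K=Be^B/\eps^2$. Start from $M_n=f$. For $t=n,\ldots,1$ compute
\[
N_t=E[M_t\cond\F_{t-1}],\qquad\sigma_t=\|M_t-N_t\|,\qquad p_t=\min\{1,K\sigma_t^2\}.
\]
Perform experiment $t$ with probability $p_t$, let $\xi_t$ be the indicator of this event, and set
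\[
M_{t-1}=N_t+(\xi_t/p_t)\Delta_tM_t.
\]
If $p_t=0$, then $\Delta_tM_t=0$ and we set $M_{t-1}=N_t$. Each $M_t$ is $\F_t$-measurable. Return the constant $M_0$.

For the analysis put $\gamma_t^2=\max d_t$, which the design does not need to know. Cauchy--Schwarz gives $\|\Delta_tM_t\|\le\gamma_t\sigma_t$. Write $M_{t-1}=N_t+\Delta_tM_t+\eta_t$. Given the earlier draws, $\eta_t$ has mean zero, and the mean of $\|\eta_t\|^2$ is at most $\gamma_t^2/K$. Indeed, $\eta_t=0$ if $p_t\in\{0,1\}$, and otherwise this mean is $(1/p_t-1)\|\Delta_tM_t\|^2$ with $p_t=K\sigma_t^2$.

The function $N_t+\Delta_tM_t$ is the conditional mean of $M_t$ given $\F_{t-1}$ under $\nu$. Telescoping the $\nu$-means of the $M_t$ gives $M_0-\theta=\sum_tE[w_{t-1}\eta_t]$. The summands are martingale differences in the order of the draws, and $\|w_{t-1}\|^2\le\prod_s(1+\gamma_s^2)\le e^B$. Hence $M_0$ is unbiased, with variance at most $e^BB/K=\eps^2$.

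It remains to bound the cost. By Cauchy--Schwarz and $\|M_t\|^2=\|N_t\|^2+\sigma_t^2$,
\[
\|N_t+\Delta_tM_t\|^2\le(\|N_t\|+\gamma_t\sigma_t)^2\le(1+2\gamma_t^2)\big(\|M_t\|^2-\sigma_t^2/2\big).
\]
It follows that $\EE\|M_{t-1}\|^2\le(1+2\gamma_t^2)\big(\EE\|M_t\|^2-\EE\sigma_t^2/2\big)+\gamma_t^2/K$. Iterating from $\|M_n\|\le1$, we get
\[
0\le\EE M_0^2\le e^{2B}(1+B/K)-\tfrac12\sum_t\EE\sigma_t^2.
\]
The cost is therefore at most $K\sum_t\EE\sigma_t^2\le2e^{2B}(K+B)\le4Be^{3B}/\eps^2$.
\end{proof}

\section{Discussion}

Identifiability asks whether the available experiments exclude every other value of the effect. A randomized design asks less. After it has run, there may be models that agree with all of its results and have a very different effect. Such models must be tailored to the experiments that were drawn, and no fixed model in the class is likely to mislead the design. Under bounded total confounding, this change reduces the required number of surrogate outcome experiments from linear to polylogarithmic. The guarantee does not extend to experiments that were chosen for other reasons.

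The results have clear limits. The sensitivity parameter bounds the confounding of the whole regime and must be supplied by the analyst. By Theorem~\ref{thm:lower}(c), the cost can be exponential in $B$ when the location of the confounding is unknown. We count experiments, and we do not bound the number of subjects or the time needed to compute expectations under $\mu$. The sets $Z_t$ are small when the c-components are small, as in Fig.~\ref{fig:intro}, but they can be large in other graphs.

The constants in Theorem~\ref{thm:main} are large, so the designs of Theorem~\ref{thm:free} are the more likely to be of direct use. We have not determined the optimal exponent of $\log n$ on $\mathcal C(B)$, nor whether it must grow as $\eps$ decreases. On $\mathcal M(\Gamma)$ a gap remains between the lower bound $\log\log n$ and the polylogarithmic upper bound.

\section*{Appendix A}

This appendix proves Theorem~\ref{thm:lower}. We order $G_n$ as $X_1,V_1,X_2,V_2,\ldots$ and begin with three observations.

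\paragraph{Models.}
Let $m_t(v_{<t})\in[-1/2,1/2]$ be arbitrary functions. Let the confounders $U_t$ be independent uniform signs, and let $X_t=U_t$. Give the sign $V_t$ conditional mean $2m_t$ if $X_t=1$ and $U_t=-1$, and mean zero otherwise. Then $P(v)$ and $\mu$ are uniform, and $\nu_t$ has mean $m_t$. Thus
\[
r_t=1+m_tv_t,\qquad d_t\le4m_t^2.
\]
Under an intervention on any set of treatments, the joint distribution of all observed variables depends only on the $m_t$ of those treatments. The lower bounds therefore also apply to the number of treatments that are ever manipulated in experiments on treatments that record everything.

\paragraph{A test function.}
Let $W_1,\ldots,W_N$ be independent signs with means $m_t$, and let $h=N^{-1/2}$. The mean of $\exp(ih\sum_tW_t)$ is $\prod_t(\cos h+im_t\sin h)$. The mean of $\sin(h\sum_tW_t)$ is therefore
\begin{equation}\label{eq:sine}
\kappa\sin\Big(\sum_t\arctan(m_t\tan h)\Big),\qquad\text{where }\kappa\ge\cos^Nh\ge\Big(1-\frac1{2N}\Big)^N\ge\frac12.
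\end{equation}
We also have $h^2/2\le\arctan(\tfrac h2\tan h)\le h^2$. The lower bound follows from the concavity of $\arctan$, and the upper bound from $\tan h\le2h$.

\paragraph{Reduction to testing.}
Suppose that for each $b\in\{-1,1\}$ we have a random model in the class such that $b(\theta-1/2)>4\eps$ with probability at least $15/16$. Take a design with error $\eps$ and cost $k$, and stop it if it asks for more than $q=\lfloor16k\rfloor$ experiments. By Markov's inequality, it is stopped with probability at most $1/16$, and $|\hat\theta-\theta|\ge4\eps$ with probability at most $1/16$. The sign of $\hat\theta-1/2$ thus recovers $b$ with probability at least $13/16$. Let $D$ be the total variation distance between the distributions of the transcript, including the random numbers, for $b=1$ and $b=-1$. Then $D\ge1/2$. In parts (b)--(e) it suffices to deduce a lower bound on $q$ from this inequality.

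\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a)} Let $h=n^{-1/2}$ and $f=(1+\sin(h\sum_tV_t))/2$. Run the design on the model with all $m_t=0$. Let $T$ be the set of experiments that it omits, and let $u=|T|$. It suffices to find two models with $m_t=0$ outside $T$ whose effects lie on opposite sides of $1/2$, each at distance at least $u/(20n)$. The design returns the same estimate in both, so $u\le20\eps n$.

For $\mathcal A(\gamma)$, take $m_t=h/2$ on $T$ in one model and $m_t=-h/2$ on $T$ in the other. Then $d_t\le1/n$, and \eqref{eq:sine} gives $|\theta-1/2|\ge\frac14\sin(u/(2n))\ge u/(9n)$.

For $\mathcal M(2)$, take $w_n=1\pm\frac12\sin(hS)$ with $S=\sum_{t\in T}V_t$. Then $m_t=0$ outside $T$. Since $|w_t-w_{t-1}|\le h/2$ and $w_{t-1}\ge1/2$, we have $|m_t|\le h\le1/2$. Moreover
\[
\theta-\tfrac12=\pm\tfrac14E[\sin^2(hS)]\cos^{n-u}h,
\qquad
E[\sin^2(hS)]=\frac{1-\cos^u(2h)}2\ge\frac{1-e^{-2u/n}}2\ge\frac{2u}{5n}.
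\]
Thus $|\theta-1/2|\ge u/(20n)$.

\textbf{(b)} Use the same $f$. Let $\delta=40\eps/\sqrt B\le1/5$, let $s_1,\ldots,s_n$ be independent signs with mean $b\delta$, and set $m_t=\frac12s_t\sqrt{B/n}$. For $n\ge B$ these models lie in $\mathcal A(\gamma)$. As $n\to\infty$, the angle in \eqref{eq:sine} converges in probability to $b\delta\sqrt B/2=20b\eps$. Since $\frac14\sin(20\eps)>4\eps$, the reduction applies for large $n$. Each new experiment reveals one independent sign and adds at most $3\delta^2$ to the relative entropy between the transcripts. Pinsker's inequality gives $D^2\le3q\delta^2/2$, so $q\ge1/(6\delta^2)=B/(9600\eps^2)$.

\textbf{(c)} Let $s=\lfloor B\rfloor$, and form $N=\lfloor e^{s/32}/8\rfloor\ge2$ disjoint blocks of $s$ outcomes. Let $f$ indicate that some block has at least $5s/8$ entries equal to $1$. For $b=-1$ take all $m_t=0$. For $b=1$ take $m_t=1/2$ on one uniformly random block and $m_t=0$ elsewhere. These models lie in $\mathcal B(B)$. Hoeffding's inequality gives $\theta\le Ne^{-s/32}\le1/8$ in the first case and $\theta\ge1-e^{-s/32}\ge7/8$ in the second. The transcripts agree until the chosen block is queried. Hence $D\le q/N$ and $q\ge N/2$.

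\medskip
For the last two parts let $N=\lfloor\log_2n\rfloor-1$ and $\tau=(V_1,\ldots,V_N)$. Label the next $2^N$ outcomes as $V_{[\sigma]}$ with $\sigma\in\{-1,1\}^N$, and let $f$ indicate that $V_{[\tau]}=1$. For signs $g_\sigma$ to be specified, let $V_{[\sigma]}$ have conditional mean $g_\sigma/2$ under $\nu$ if $\tau=\sigma$, and mean zero otherwise. Any later outcomes have $m_t=0$. The experiment for $V_{[\sigma]}$ reveals $g_\sigma$, and
\[
\theta=\frac12+\frac14\sum_\sigma\nu(\tau=\sigma)\,g_\sigma.
\]

\textbf{(d)} Let $h=N^{-1/2}$, let $s$ be uniform on $\{-1,1\}^N$, and set $m_t=s_th/2$ for $t\le N$. Given $s$, let the $g_\sigma$ be independent with means $\frac b2\sin(h\langle s,\sigma\rangle)$. Along every trajectory $\sum_td_t\le Nh^2+1=2$, so the model lies in $\mathcal C(2)$. By \eqref{eq:sine}, the mean of $b(\theta-1/2)$ given $s$ is at least $\frac1{16}\sin\frac12>0.029$, whereas $4\eps\le0.02$. Its variance given $s$ is at most $\sum_\sigma\nu(\tau=\sigma)^2=((1+h^2/4)/2)^N$, which tends to zero. The reduction therefore applies for large $n$.

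Fix the random numbers of the design and a transcript. The transcript reveals $s_t$ for $t$ in some set $I$ and $g_\sigma$ for $\sigma$ in some set $\Sigma$, with $|I|+|\Sigma|\le q$. Put $\alpha_\sigma=h\sum_{t\in I}s_t\sigma_t$ and $\beta_\sigma=h\sum_{t\notin I}s_t\sigma_t$. The probability of the transcript is $2^{-|I|-|\Sigma|}$ times the average, over the unrevealed signs $s_t$, of
\[
\prod_{\sigma\in\Sigma}\Big(1+\frac{bg_\sigma}2\sin(\beta_\sigma+\alpha_\sigma)\Big).
\]
Changing $b$ and all unrevealed signs $s_t$ at once has the same effect as replacing every $\alpha_\sigma$ by $-\alpha_\sigma$. Each factor is at least $1/2$ and changes by at most $|\alpha_\sigma|\le h|I|$. The likelihood ratio of the transcript is thus at most $(1+2h|I|)^{|\Sigma|}\le\exp(hq^2/2)$. Consequently $D\le hq^2/2$ and $q\ge N^{1/4}$.

\textbf{(e)} Let $j$ be uniform on $\{1,\ldots,N\}$ and let $s$ be an independent uniform sign. Set $m_j=s/2$, set $m_t=0$ for the other $t\le N$, and let $g_\sigma=bs\sigma_j$. Then $1/4\le w_n\le9/4$ and $\theta=1/2+b/8$. Couple the two values of $b$ by using the same $j$ and the same product $bs$. The coupled models differ only in experiment $j$. Until that experiment is performed, the experiments with $t\le N$ return $m_t=0$, and each of the others returns at most one bit. For fixed random numbers there are at most $2^q$ such sequences of answers, and together they query at most $q2^q$ indices. Hence $D\le q2^q/N$, which forces $q\ge\frac12\log_2N$ for large $N$.
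\end{proof}

\end{document}
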